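\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\priv}{\mathcal{E}^{\mathrm{priv}}}
\newcommand{\anon}{\mathcal{E}^{\mathrm{anon}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathbf{e}}
\DeclareMathOperator{\sign}{sign}

\title{How Much Calibration Does Reviewer Anonymity Allow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conference that corrects for strict and lenient reviewers may reveal, through its decisions, who wrote a review. Ding, Kamath, Wang and Shah showed that with two papers, two reviewers and noiseless scores, a conference that leaks nothing can do no better than ignore the assignment. We study how far this can be improved for two papers when the reviewer pool is larger and the identity behind each review is protected separately.

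With one review per paper and independently drawn reviewers, the probability of accepting the worse paper at zero leakage can fall by a factor approaching $2$, and never by more. For noiseless scores and likelihood ratios bounded by $e^\eps$, the sharp factor is $1+e^\eps$. With one review per paper and correlated assignments, an error $\err$ at zero leakage can never fall below $\err^2/2$, and in an explicit family it falls to $O(\err^2\log(1/\err))$. With many noisy reviews per paper there is no such bound. For every $k$ we construct a pool in which the scores alone are almost useless, yet an almost always correct decision is exactly independent of the scores together with the identities behind any fixed $k$ reviews.
\end{abstract}

\section{Introduction}

A score means different things coming from different reviewers. A conference that knows who is strict can correct for it, but in open review the correction is visible: if a paper with a poor score is accepted, its reviewer was probably a strict one. Ding, Kamath, Wang and Shah~\cite{DKWS} identified this problem and studied it for two papers and two reviewers. For noiseless scores, their Pareto frontier ends at a discouraging point. If the adversary is to gain nothing from the decision, the conference errs as often as if it did not know who had reviewed what.

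With two reviewers, the reviewer of one paper determines the reviewer of the other. Two requirements therefore coincide in~\cite{DKWS} that differ in a larger pool.

{\bf Requirement \#1 (privacy): The decision says nothing about the assignment.} This rules out any use of the assignment.

{\bf Requirement \#2 (anonymity): For each review, the decision says nothing about who wrote it.} This is what protects a reviewer from an author who is weighing two suspects, which is the threat that motivates~\cite{DKWS}.

The second requirement leaves room for calibration. Suppose that two of three reviewers, one strict, one moderate and one lenient, are assigned at random. Suppose also that the two scores are close and leave all six assignments equally likely.\footnote{For instance, let reviewer $a\in\{1,2,3\}$ give quality $\theta\sim N(0,1)$ the score $4\Phi(\theta)+a$, and let both scores lie in $(3,4)$. Throughout, $\Phi$ is the standard normal distribution function.} The better paper is then the one with the stricter reviewer. A conference that ignores the assignment errs with probability $1/2$, and any use of the assignment helps an adversary who guesses it as in~\cite{DKWS}. Now let the conference play rock--paper--scissors: the strict reviewer's paper beats the moderate's, the moderate's beats the lenient's, and the lenient's beats the strict's. The error drops to $1/3$. Yet each paper is accepted with probability exactly $1/2$, whoever reviewed it.

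We ask how large this improvement can be. All our results concern two papers and publicly known miscalibration functions, and the error is the probability of accepting the worse paper. Our contributions are the following.
\begin{itemize}
\item {\bf Independent reviewers: a factor of two.} With one review per paper and independently drawn reviewers, the error under anonymity is at least half the error under privacy. If the scores are noiseless and both requirements are relaxed to likelihood ratios of at most $e^\eps$, the factor becomes $1+e^\eps$. A simple algorithm approaches these factors when reviewers differ only by additive biases (Theorems~\ref{thm:lower} and~\ref{thm:cyclic}).
\item {\bf Correlated reviewers: the square.} With one review per paper and any assignment distribution, an error $\err$ under privacy forces an error of at least $\err^2/2$ under anonymity. An explicit family with $\err\to0$ achieves $O(\err^2\log(1/\err))$, so the exponent is sharp (Theorems~\ref{thm:square} and~\ref{thm:chain}).
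\item {\bf Many noisy reviews: no limit.} For a suitable pool of nonlinear reviewers and enough noisy reviews per paper, privacy forces an error close to $1/2$ while anonymity allows an error close to $0$. This holds even if any fixed number of identities must be protected jointly (Theorem~\ref{thm:noisy}).
\end{itemize}

\section{Related Work}

Many calibration methods fit a model of each reviewer's scoring function~\cite{Roos,Tan}. Others work under arbitrary monotone miscalibration~\cite{WS} or ask reviewers for additional predictions~\cite{LK}. They do not address what the decisions reveal. Privacy in peer review has been studied for the release of statistics~\cite{DSW} and of similarity scores~\cite{Jecmen}, and recently for linking reviews to their writers' submissions~\cite{Echo}.

The closest work is~\cite{DKWS}, from which we take the model of qualities, scores and errors. It measures leakage by the success of a maximum a posteriori (MAP) adversary and lists the restriction to two reviewers among its open problems. Tradeoffs against a MAP adversary for a single secret are studied in general in~\cite{Asoodeh,NN}. We know of no earlier bound on what calibration gains when reviewers are protected one at a time.

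The notion of anonymity that we use is not new. Conditionally on the scores, it is the \emph{perfect sample privacy} of Rassouli, Rosas and G\"und\"uz~\cite{RRG}. They show that an output can be informative while independent of each input, with modular sums as a basic example, and they maximize mutual information by a linear program. The version with $\eps>0$ is an instance of noiseless privacy~\cite{Bhaskar} and of Pufferfish privacy~\cite{KM}. Our output is a single bit that must agree with a comparison, and we seek bounds valid for all miscalibration functions.

Our constructions borrow several ideas. Theorem~\ref{thm:chain} masks two messages with shared randomness, as in private simultaneous messages~\cite{FKN}. It hides magnitudes behind a large random offset, a device familiar from the game of guessing the larger number~\cite{Cover}. The decision in Theorem~\ref{thm:noisy} is a resilient function of the identities. Dachman-Soled et al.~\cite{DFTWW} use $\ell_1$ duality and hypercontractivity to find resilient functions close to monotone ones, and we adapt these tools to the posterior on assignments, which is not a product distribution. We also use the phenomenon that heavy tails obstruct polynomial approximation of the sign function~\cite{BS}.

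\section{Problem Formulation and Preliminaries}

Table~\ref{tab:notation} collects the notation of this section.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\\hline
$\theta_i,\ A_i,\ s_i$ & Quality, reviewer and score of paper $i$; $A=(A_1,A_2)$ and $S=(s_1,s_2)$\\
$\beta_a$ & Miscalibration function of reviewer $a$\\
$H,\ D$ & Indicators that paper 1 is better, and that paper 1 is accepted\\
$p,\ q$ & $\Pr(H=1\mid S)$ and $\Pr(D=1\mid S)$\\
$\gamma$ & $1/(1+e^\eps)$\\
$\err(S)$ & Per-instance error of a strategy\\
$\priv_\eps,\ \anon_\eps$ & Optimal average-case errors of $\eps$-private and $\eps$-anonymous strategies\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\paragraph{Papers and reviewers.} Two papers have independent $N(0,1)$ qualities $\theta_1,\theta_2$, and $H=\one\{\theta_1>\theta_2\}$. There is a finite pool of reviewers. Until Section~\ref{sec:noisy}, each paper receives one review.

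\paragraph{Reviewer assignment.} Paper $i$ goes to reviewer $A_i$. The pair $A$ has a public distribution and is independent of the qualities. The assignment is \emph{independent} if $A_1$ and $A_2$ are independent, as when the papers draw from separate subject areas. In~\cite{DKWS}, $A$ is uniform on $\{(1,2),(2,1)\}$.

\paragraph{Miscalibration and scores.} Reviewer $a$ has a public, strictly increasing function $\beta_a:\mathbb R\to\mathbb R$, which need not be continuous or onto. The public score $s_i$ is $\beta_{A_i}(\theta_i)$ plus independent $N(0,\sigma^2)$ noise. The scores are \emph{noiseless} if $\sigma=0$.

\paragraph{Conference's error.} A strategy sees $(A,S)$, may randomize, and outputs $D=1$ to accept paper 1 or $D=0$ to accept paper 2. Its per-instance error is $\err(S)=\Pr(D\ne H\mid S)$, and its average-case error is $\Pr(D\neq H)$. Statements conditional on $S$ are meant for almost every $S$.

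\paragraph{Privacy and anonymity.} Let $\eps\ge0$. A strategy is \emph{$\eps$-anonymous} if
\begin{equation}\label{eq:anon}
\Pr(D=b\mid A_i=a,S)\le e^\eps\Pr(D=b\mid A_i=a',S)
\end{equation}
for both papers $i$, both decisions $b$, and all reviewers $a,a'$ of positive posterior probability. Thus the decision changes the odds between two suspects by a factor of at most $e^\eps$. A strategy is \emph{$\eps$-private} if~\eqref{eq:anon} holds with the whole assignment $A$ in place of $A_i$.

Privacy implies anonymity, and in the model of~\cite{DKWS} they are the same. Under $0$-anonymity the decision leaves the posterior of each $A_i$ unchanged, so a MAP adversary who guesses the reviewer of a paper gains nothing.

\paragraph{Goal.} Let $\priv_\eps$ and $\anon_\eps$ be the infima of the average-case error over the two classes. We want to know how much smaller $\anon_\eps$ can be than $\priv_\eps$.

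\section{Main Results}

We first compute the benchmark, and then treat independent assignments, correlated assignments, and multiple noisy reviews.

\subsection{Preliminaries}

Write $p=\Pr(H=1\mid S)$, $q=\Pr(D=1\mid S)$ and $\gamma=1/(1+e^\eps)$.

\begin{proposition}\label{prop:private}
If $\eps=0$ or the scores are noiseless, the least per-instance error of an $\eps$-private strategy is $\min\{p,1-p,\gamma\}$.
\end{proposition}

This standard fact is proved in Appendix~\ref{app:prelim}. The conference either ignores the assignment or applies randomized response~\cite{Warner} to the correct decision. For two noiseless reviewers, $\min\{p,1-p\}$ is the conference's error at the endpoint of the frontier in~\cite[Theorem 4.2]{DKWS}. So $\priv_0$ extends that endpoint to any pool.

\subsection{Independent Assignments}

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Consider one review per paper, an independent assignment and any $\sigma\ge0$. Every $\eps$-anonymous strategy satisfies
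\[
\err(S)\ge\gamma\min\{p,1-p,\gamma\}.
\]
If $\eps=0$, it also satisfies $\err(S)\ge p(1-p)+(p-q)^2$. Consequently, if $\eps=0$ or the scores are noiseless,
\[
\anon_\eps\ge\frac{\priv_\eps}{1+e^\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its main step writes $H$ as a function of the first paper, plus a function of the second, plus a remainder no more dispersed than a uniform variable on $[0,1]$. A $0$-anonymous decision can correlate only with the remainder.

The bound $p(1-p)$ shows where a gain is possible. When the scores leave the comparison wide open, the error may be halved. When they nearly settle it, the relative gain is negligible.

If two \emph{distinct} reviewers are drawn uniformly from a common pool of size $m$, the last inequality of the theorem holds up to an additive loss of $1/(m-1)$. This is shown at the end of the same appendix.

\subsubsection{A Matching Calibration Strategy}

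Let $F_i(t,\xi)=\Pr(\theta_i<t\mid S)+\xi\Pr(\theta_i=t\mid S)$. If $\xi_i$ is an independent uniform variable on $[0,1]$, then $F_i(\theta_i,\xi_i)$ is uniform given $S$. For noiseless scores the conference knows $\theta_i$ and can compute this quantile. Algorithm~\ref{alg:cyclic} uses it to generalize rock--paper--scissors.

\begin{algorithm}[t]
\caption{Cyclic calibration for noiseless scores and an independent assignment}\label{alg:cyclic}
\begin{algorithmic}
\STATE {\bf Input:} scores $S$, assignment $A$, parameter $\eps$
\STATE draw $\xi_1,\xi_2$ independently and uniformly from $[0,1]$, and set $U_i=F_i(\beta_{A_i}^{-1}(s_i),\xi_i)$
\IF{$|U_1-U_2|\le1-\gamma$}
\STATE accept the paper with the larger $U_i$
\ELSE
\STATE accept the paper with the smaller $U_i$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cyclic}
Consider one noiseless review per paper, an independent assignment and any $\eps\geq0$.
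\begin{enumerate}
\item[(1)] Algorithm~\ref{alg:cyclic} is $\eps$-anonymous and has $\err(S)\le\gamma^2+\kappa(S)$, where $\kappa(S)=\sup|F_1-F_2|$.
\item[(2)] Let each paper draw uniformly from its own pool with $\beta_a(\theta)=\theta+a/n$ for $a=1,\dots,n^2$. As $n\to\infty$, we have $\priv_\eps\to\gamma$, while the average-case error of Algorithm~\ref{alg:cyclic} tends to $\gamma^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cyclic}. Part (2) shows that the factor $1+e^\eps$ is sharp for every $\eps$, even on average and for affine reviewers. Randomized response spreads its mistakes over all assignments. Algorithm~\ref{alg:cyclic} reverses the comparison only when one reviewer is unusually strict and the other unusually lenient, so that one reversal gives cover to both.

\subsection{Correlated Assignments}

The two reviewers may be dependent, for instance because competing papers go to the same community. The factor of two is then no longer a limit, but there is still a universal one.

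\begin{theorem}\label{thm:square}
For one review per paper, any assignment distribution and any $\sigma\ge0$,
\[
\priv_0\le\sqrt{\anon_0}+\anon_0 .
\]
In particular, $\anon_0\ge\frac12(\priv_0)^2$.
\end{theorem}

\begin{theorem}\label{thm:chain}
For every power of two $N\ge4$ there are a finite pool and a correlated assignment of two distinct reviewers, with one noiseless review per paper, such that
\[
\priv_0=\Theta(1/N)\qquad\text{and}\qquad\anon_0=O\big((\log N)/N^2\big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:square} and~\ref{app:chain}. To see why the square appears, fix the scores and regard each possible assignment as an edge between two reviewers, directed towards the reviewer of the accepted paper. A directed cycle of equally likely edges is anonymous. If quality increases along all of its roughly $N$ edges but one, the error is of order $1/N$. However, most edges of such a cycle compare qualities whose quantiles differ by $O(1/N)$, and two independent qualities are that close only with probability $O(1/N)$.

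The work in Theorem~\ref{thm:chain} lies in closing the cycle without creating ambiguity at other scores. We do this in $O(\log N)$ steps of doubling length. The miscalibration functions in this construction have jumps.

\subsection{Multiple Noisy Reviews}\label{sec:noisy}

Now give each paper $d$ reviews with independent noise. The vectors $A$ and $S$ have $2d$ coordinates, and anonymity requires~\eqref{eq:anon} for each coordinate of $A$. For a set $T$ of reviews, let $A_T$ list their writers.

\begin{theorem}\label{thm:noisy}
For every $k\ge1$, $\delta>0$ and $\sigma>0$ there are an integer $d$, a continuous strictly increasing function $\psi$, and a finite pool with $\beta_a(\theta)=\psi(\theta)+b_a$ for which the following holds. If each of the $2d$ reviewers is drawn independently and uniformly from a separate copy of the pool, then:
\begin{enumerate}
\item[(1)] $\priv_0\ge\frac12-\delta$;
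\item[(2)] some strategy has average-case error at most $\delta$ and satisfies $\Pr(D=1\mid S,A_T)=\frac12$ for every set $T$ of at most $k$ reviews.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noisy}. The independence in part (2) is exact, so it does not follow merely from each review having little influence. We make each review so weak that $k$ identities essentially reveal only polynomials of degree $k$ in $\psi(\theta_1),\psi(\theta_2)$. The function $\psi$ gives these values a heavy tail. Deliberate mistakes on rare extreme papers then cancel the correlation with every such polynomial, and a small correction removes what remains.

Both noise and multiple reviews are needed: the proof of Theorem~\ref{thm:square} also covers any number of noiseless reviews (see Lemma~\ref{lem:transfer}).

\section{Discussion}

The conclusion that zero leakage leaves no benefit from calibration depends on treating the whole assignment as one secret. When reviewers are protected separately, the best possible improvement is a factor of two, a square, or unlimited, according to how the reviews are obtained.

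These results have limits. Our lower bounds concern the condition~\eqref{eq:anon}, not the weaker requirement that one MAP adversary gains nothing. With one review per paper, anonymity does not protect against someone who already knows the other reviewer. The pools in Theorems~\ref{thm:chain} and~\ref{thm:noisy} are large and artificial, and serve to show which lower bounds cannot hold.

The choice of error also matters. With one review per paper and $\eps=0$, Lemma~\ref{lem:transfer} makes $D$ independent of each $\theta_i$ given $S$. The quality of the accepted paper then has the same distribution as if paper 1 were accepted with probability $q$ regardless of the assignment. In that setting, anonymous calibration can pick the better paper more often, but it cannot raise the expected quality.

We have not determined whether the logarithm in Theorem~\ref{thm:chain} is necessary, nor the optimal relation between the two errors for correlated assignments when $\eps>0$.

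\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:private}, and a Lemma}\label{app:prelim}

Fix $S$, and let $l$ and $u$ be the least and greatest values of $\Pr(D=1\mid A,S)$. The strategy is $\eps$-private exactly when
\begin{equation}\label{eq:interval}
l\ge e^{-\eps}u\qquad\text{and}\qquad 1-u\ge e^{-\eps}(1-l).
\end{equation}
If $\eps=0$, then $l=u=q$ and $\err(S)=p(1-q)+(1-p)q$, whose minimum is $\min\{p,1-p\}$. This argument works for any number of reviews.

If the scores are noiseless, $H$ is a function of $(A,S)$. Hence $\err(S)\ge p(1-u)+(1-p)l$, and equality is attainable for any $l\le u$ satisfying~\eqref{eq:interval}. These pairs form the triangle with vertices $(0,0)$, $(1,1)$ and $(\gamma,1-\gamma)$, where the bound equals $p$, $1-p$ and $\gamma$. \qed

\medskip
Both lower bounds use anonymity only through the following lemma.

\begin{lemma}\label{lem:transfer}
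Suppose that each paper has one review, or that the scores are noiseless. For an $\eps$-anonymous strategy and fixed $S$, there are intervals $[l_i,u_i]$ satisfying~\eqref{eq:interval} such that $\Pr(D=1\mid\theta_i,S)\in[l_i,u_i]$ for $i=1,2$. In particular, if $\eps=0$, then $D$ is independent of each $\theta_i$ given $S$.
\end{lemma}

\begin{proof}
Let $A_i$ be the writer of one review of paper $i$. Let $l_i,u_i$ be the extreme values of $\Pr(D=1\mid A_i,S)$, which satisfy~\eqref{eq:interval} by~\eqref{eq:anon}. Under either hypothesis, the law of $\theta_i$ given $(A,S,D)$ depends only on $(A_i,S)$. So $\theta_i$ and $D$ are independent given $(A_i,S)$, and $\Pr(D=1\mid\theta_i,S)$ is an average of values of $\Pr(D=1\mid A_i,S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We condition on $S$ and write $\err=\err(S)$. Since the assignment is independent, $\theta_1$ and $\theta_2$ remain independent, and they are almost surely distinct. Let $\bar F=(F_1+F_2)/2$. With fresh uniform variables $\xi_1,\xi_2$, put $X=\bar F(\theta_1,\xi_1)$ and $Y=\bar F(\theta_2,\xi_2)$. Then:
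\begin{itemize}
\item $X$ and $Y$ are independent, and the equal mixture of their laws is uniform on $[0,1]$. In particular, their distribution functions $F$ and $G$ are continuous.
\item $H=\one\{X>Y\}$ almost surely.
\item $\Pr(D=1\mid X)\in[l_1,u_1]$ and $\Pr(D=1\mid Y)\in[l_2,u_2]$, by Lemma~\ref{lem:transfer}. Both intervals contain $q$.
\end{itemize}
Two symmetries preserve these properties and the error. Replacing $(X,Y)$ by $(1-Y,1-X)$ exchanges the two intervals. Replacing $(X,Y,D)$ by $(1-X,1-Y,1-D)$ reflects both intervals about $1/2$ and replaces $p$ by $1-p$. We prove two inequalities and then combine them.

\paragraph{First inequality.} With $l=\min\{l_1,l_2\}$ and $u=\max\{u_1,u_2\}$, we claim that
\begin{equation}\label{eq:first}
\err\ge p(1-u)+(1-p)l-q(1-q).
\end{equation}
The variable $H-F(X)+F(Y)$ almost surely equals $(F(Y)-F(X))\bmod1$. It is uniform on $[0,1]$, because $F(X)$ is uniform and independent of $Y$. Likewise $H-G(X)+G(Y)$ is uniform. Since $(F+G)/2$ is the identity on $[0,1]$, the average of these two variables is
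\[
W=H-X+Y.
\]
The integral of a uniform variable over an event of probability $q$ is at most $q-q^2/2$. Therefore $\E W=1/2$ and $\E[DW]\le q-q^2/2$. Put $w=(l+u)/2$. Conditioning separately on $X$ and on $Y$ gives
\[
\E[(D-w)(X-Y)]\le\frac{u-l}{2}\Big(\E\big|X-\tfrac12\big|+\E\big|Y-\tfrac12\big|\Big)=\frac{u-l}{4}.
\]
Adding $\E[(D-w)W]\le q-q^2/2-w/2$, we obtain $\E[DH]\le wp+q-q^2/2-l/2$. Substituting into $\err=p+q-2\E[DH]$ proves~\eqref{eq:first}.

If $\eps=0$, then $l=u=q$, and~\eqref{eq:first} reads $\err\ge p(1-p)+(p-q)^2$.

\paragraph{Second inequality.} We claim that
\begin{equation}\label{eq:second}
\err\ge l_2(1-u_1)\qquad\text{and}\qquad\err\ge l_1(1-u_2).
\end{equation}
Since $\Pr(H=1\mid X)=G(X)$ and $\Pr(H=0\mid Y)=F(Y)$,
\begin{align*}
\Pr(H=1,D=0)&\ge\E\,(G(X)-u_1)_+=\Pr(H=1,\ G(Y)>u_1),\\
\Pr(H=0,D=1)&\ge\E\,(F(Y)-1+l_2)_+=\Pr(H=0,\ F(X)>1-l_2).
\end{align*}
The two events on the right cover $\{G(Y)>u_1,\ F(X)>1-l_2\}$, which has probability $l_2(1-u_1)$. The other bound follows by the first symmetry.

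\paragraph{Combining the inequalities.} Let $r=\min\{p,1-p,\gamma\}$ and $\lambda=e^{-\eps}=\gamma/(1-\gamma)$.

\emph{Case 1: both intervals meet $[\gamma,1-\gamma]$.} We check that $l_i(1-u_i)\ge\gamma^2$. This is clear if $[l_i,u_i]\subseteq[\gamma,1-\gamma]$. If $l_i<\gamma$, then $\gamma\le u_i\le l_i/\lambda<1-\gamma$, so
\[
l_i(1-u_i)\ge\lambda u_i(1-u_i)\ge\lambda\gamma(1-\gamma)=\gamma^2 .
\]
The case $u_i>1-\gamma$ is its reflection. Multiplying the two bounds in~\eqref{eq:second} gives $\err\ge\gamma^2\ge\gamma r$.

\emph{Case 2: some interval misses $[\gamma,1-\gamma]$.} By the symmetries, assume that $u_1<\gamma$ and $u_1\le u_2$. Suppose that $\err<\gamma r$. By~\eqref{eq:second}, $\lambda u_2(1-u_1)<\gamma r$, and hence
\[
u_1\le u_2<v:=\frac{(1-\gamma)r}{1-u_1}\le r\le\gamma .
\]
As $l\ge\lambda u_1$ and $q\le u_1<1/2$, inequality~\eqref{eq:first} gives
\[
\err\ge p(1-v)+(1-p)\lambda u_1-u_1(1-u_1).
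\]
The right side is nondecreasing in $p$, because $1-v\ge1/2\ge\lambda u_1$. Replace $p$ by $r$ and use $(1-r)\lambda\ge\gamma$ to get
\[
\err-\gamma r\ \ge\ r(1-\gamma-v)-u_1(1-\gamma-u_1)\ =\ v(1-u_1-r)-u_1(1-u_1-\gamma).
\]
This is nonnegative, since $v\ge u_1$ and $1-u_1-r\ge1-u_1-\gamma\ge0$, which is a contradiction.

So $\err(S)\ge\gamma r$ in both cases. Averaging over $S$ and applying Proposition~\ref{prop:private} completes the proof. \qed

\paragraph{Distinct reviewers from a common pool.} Take an $\eps$-anonymous strategy with average-case error $x$ for a uniform pair of distinct reviewers out of $m$. Extend it to two independent uniform draws by accepting paper 1 with probability $q$ when $A_1=A_2$. (Set $q=1/2$ at scores that distinct reviewers cannot produce.) Each $\Pr(D=1\mid A_i,S)$ becomes an average of its old value and $q$, so the extension is $\eps$-anonymous. Its error is at most $(1-1/m)x+1/m$.

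Conversely, a private strategy for independent draws restricts to one for distinct pairs. Its error is thus at least $(1-1/m)\priv_\eps$, where $\priv_\eps$ refers to distinct pairs. If $\eps=0$ or $\sigma=0$, the theorem now gives $x\ge\gamma\priv_\eps-1/(m-1)$.

\subsection{Proof of Theorem~\ref{thm:cyclic}}\label{app:cyclic}

Given $S$, the pairs $(A_1,U_1)$ and $(A_2,U_2)$ are independent and each $U_i$ is uniform. Hence
\[
\Pr(D=1\mid A_1,U_1=t,S)=\min\{t,1-\gamma\}+(\gamma-t)_+\in[\gamma,1-\gamma].
\]
By symmetry, $\Pr(D=1\mid A_2,U_2,S)$ lies in the same interval. As $(1-\gamma)/\gamma=e^\eps$, the algorithm is $\eps$-anonymous.

The decision differs from $\one\{U_1>U_2\}$ with probability $\Pr(|U_1-U_2|>1-\gamma)=\gamma^2$. Up to null sets, $H=1$ exactly when $U_2<F_2(\theta_1,\xi_1)$, whereas $U_1>U_2$ exactly when $U_2<F_1(\theta_1,\xi_1)$. These events differ with probability at most $\kappa(S)$. This proves (1), and also shows that $|p-1/2|\le\kappa(S)$.

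In (2), both scores lie in $[\sqrt n,n-\sqrt n]$ with probability tending to one. The posterior of $\theta_i$ lives on the points $s_i-a/n$, with weights proportional to the normal density. For such scores this grid has spacing $1/n$ and spans $[-\sqrt n,\sqrt n-1/n]$. By convergence of Riemann sums, the posterior distribution function tends to $\Phi$, uniformly in its argument and in the score. So $\E\kappa(S)\to0$, and Proposition~\ref{prop:private} gives $\priv_\eps\to\gamma$. The algorithm's error is at most $\gamma^2+o(1)$ by (1), and at least $\gamma^2-o(1)$ by Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:square}}\label{app:square}

Take a $0$-anonymous strategy with average-case error $x$. This time we use the prior quantiles $X=\Phi(\theta_1)$ and $Y=\Phi(\theta_2)$. Unconditionally, $W=H-X+Y=(Y-X)\bmod1$ is uniform on $[0,1]$. So $V=\min\{W,1-W\}$ is uniform on $[0,1/2]$.

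Fix $S$ with $0<q<1$. By Lemma~\ref{lem:transfer}, $\E[X-Y\mid D,S]$ does not depend on $D$. Therefore
\begin{align*}
\Pr(H=0\mid D=1,S)+\Pr(H=1\mid D=0,S)&=\E[1-W\mid D=1,S]+\E[W\mid D=0,S]\\
&\ge\E[V\mid D=1,S]+\E[V\mid D=0,S].
\end{align*}
Let $q^*=\min\{q,1-q\}$. Define $\omega=q^*/q$ if $D=1$ and $\omega=q^*/(1-q)$ if $D=0$. Multiplying the display by $q^*$ gives $\err(S)\ge\E[\omega V\mid S]$. This also holds when $q^*=0$, since then $\omega=0$ almost surely.

Put $t=\E q^*\le1/2$, so that $\E\omega=2t$. Since $0\le\omega\le1$, we have $\omega V\ge\omega t-(t-V)_+$. Taking expectations gives $x\ge2t^2-t^2=t^2$. Finally, $|p-q|\le\err(S)$, so
\[
\priv_0=\E\min\{p,1-p\}\le t+x\le\sqrt x+x .
\]
If $x<\frac12(\priv_0)^2$, then $x<1/8$ and $\sqrt x+x<2^{-1/2}(1+8^{-1/2})\priv_0<\priv_0$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

\paragraph{Cells.} Let $N=2^K$. Divide $[0,1)$ into consecutive half-open cells indexed by $1-K,\dots,N+K$, where cell $i$ has length $M_i/M$. The \emph{central} cells $1,\dots,N$ have $M_i=1$. The \emph{outer} cells have $M_{-t}=M_{N+1+t}=2^t$ for $0\le t<K$. Thus $M=3N-2$.

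Let $I$ and $J$ be the cells containing $\Phi(\theta_1)$ and $\Phi(\theta_2)$, and let $\xi_1,\xi_2\in[0,1)$ be the relative positions within them. These four variables are independent, the last two are uniform, and $H=1$ exactly when $\xi_1-\xi_2>J-I$.

\paragraph{Two cycles.} Create vertices $x_i$ and $y_i$ for each cell, standing for papers 1 and 2. Let $C_0$ be the directed cycle
\[
\cdots\to y_{-2}\to x_{-1}\to y_0\to\ x_1\to y_1\to x_2\to y_2\to\cdots\to x_N\to y_N\ \to x_{N+1}\to y_{N+2}\to\cdots .
\]
It uses both vertices of each central cell and one vertex of each outer cell, and a \emph{closing edge} leads from the last vertex to the first. It has $2N+2K$ vertices, so the letters alternate all the way round. Let $C_1$ be $C_0$ with the letters $x$ and $y$ exchanged.

Write $(z;i,j)$ for an edge of $C_z$ between $x_i$ and $y_j$. Call an edge outer if it has an outer endpoint. There are $4K+2$ outer edges, and each is determined by its set of outer endpoints.

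\paragraph{Types.} Take the free abelian group with a generator $\gen$ and one further generator $\lambda(w)$ for each outer vertex $w$. For central $i$, set $\lambda(x_i)=\lambda(y_i)=i\gen$. The \emph{type} of the edge $(z;i,j)$ is
\[
z\gen+\lambda(x_i)-\lambda(y_j).
\]
Edges between central vertices have type $0$ or $\gen$, and each outer edge has a type of its own.

Draw a random type $\tau$, giving probability $c$ to each of $0$ and $\gen$, and $c/(M_iM_j)$ to the type of each outer edge $(z;i,j)$. Summing the geometric series shows that the normalizing constant satisfies $1/11\le c\le1/2$. Put
\[
Z=\tau-\lambda(x_I)+\lambda(y_J).
\]

\paragraph{Reviewers.} Let $\Gamma$ be the group reduced modulo a prime so large that distinct values of $Z$ remain distinct. Fix a bijection $\nu:\Gamma\to\{0,\dots,|\Gamma|-1\}$, and let $B=N^3$. Each paper has its own pool, indexed by $\Gamma\times\{1,\dots,B\}$. Reviewer $(u,h_1)$ of paper 1 and reviewer $(v,h_2)$ of paper 2 give the scores
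\[
s_1=h_1+I+\frac{\nu(u+\lambda(x_I))+\xi_1}{|\Gamma|},\qquad
s_2=h_2+J+\frac{\nu(v+\lambda(y_J))+\xi_2}{|\Gamma|}.
\]
These are strictly increasing functions of the qualities. The assignment draws $u,h_1,h_2$ uniformly, independently of each other and of $\tau$, and sets $v=u+\tau$.

Knowing $S$ is equivalent to knowing $(h_1+I,\ h_2+J,\ u+\lambda(x_I),\ Z,\ \xi_1,\ \xi_2)$. Call $S$ \emph{interior} if the first two entries lie in $[N+K+1,\,B+1-K]$. This event has probability $1-O(N^{-2})$ and is independent of $(\tau,I,J,\xi_1,\xi_2)$. Conditionally on it, the first three entries are uniform and independent of those variables. So for interior $S$, the posterior of $(\tau,I,J)$ is its prior conditioned on $Z$. Moreover, given $S$, the reviewer $A_1$ and the cell $I$ determine each other, as do $A_2$ and $J$.

\paragraph{Cyclic scores.} Call an interior $S$ \emph{cyclic} if $Z=0$ and $\xi_1<\xi_2$, or if $Z=\gen$ and $\xi_1>\xi_2$.

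For $z\in\{0,1\}$, we claim that $Z=z\gen$ exactly when $(z;I,J)$ is an edge of $C_z$ and $\tau$ is its type. One direction is the definition of a type. For the other, suppose that $\tau=z\gen+\lambda(x_I)-\lambda(y_J)$.
\begin{itemize}
\item If $\tau\in\{0,\gen\}$, then $I,J$ are central and $z+I-J\in\{0,1\}$. This describes an edge of $C_z$.
\item If $\tau$ is the type of an outer edge $(z';i,j)$, then $\{x_I,y_J\}$ and $\{x_i,y_j\}$ have the same outer vertices. When $z'=z$, comparing coefficients of $\gen$ gives $(I,J)=(i,j)$. When $z'\ne z$, the edge must have a central endpoint, so it is one of $(0;1,0)$, $(0;N+1,N)$, $(1;0,1)$, $(1;N,N+1)$. In each case the coefficient of $\gen$ would force a central index to equal $0$ or $N+1$, which is impossible.
\end{itemize}

Each edge corresponds to a triple $(\tau,I,J)$ of prior probability $c/M^2$. Hence $S$ is cyclic with probability $\Theta(1/N)$, and its posterior is then uniform on the edges of $C_z$. By the condition on $\xi_1,\xi_2$, the head of every edge other than the closing edge is the better paper. Thus $\min\{p,1-p\}\ge1/4$ on cyclic scores, and $\priv_0=\Omega(1/N)$.

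On cyclic scores, our strategy accepts the paper at the head of the true edge. Every vertex of $C_z$ has one incoming and one outgoing edge, so $\Pr(D=1\mid A_i,S)=1/2$ for $i=1,2$. The per-instance error is $1/(2N+2K)$, which contributes $O(N^{-2})$ on average.

\paragraph{Other scores.} On all other scores the strategy uses $S$ alone, so it is $0$-anonymous. Scores that are not interior contribute $O(N^{-2})$ whatever we decide. For interior scores that are not cyclic, we decide as follows.

If $Z$ has coefficient $-1$ on an outer generator $\lambda(x_i)$ and $+1$ on an outer generator $\lambda(y_j)$, then $(I,J)=(i,j)$ and we decide correctly.

Otherwise, let $O$ consist of the outer vertices $x_i$ with coefficient $+1$ in $Z$ and the outer vertices $y_j$ with coefficient $-1$. If $O$ is the set of outer endpoints of an outer edge, let $\hat\tau$ be the type of that edge. If not, let $\hat\tau=0$. Let $\ell$ be the homomorphism from the free group to $\mathbb Z$ with $\ell(\gen)=1$ and $\ell(\lambda(x_i))=\ell(\lambda(y_i))=i$ for all $i$. We accept paper 1 exactly when $\xi_1-\xi_2>\ell(Z-\hat\tau)$. Note that
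\[
\ell(Z-\hat\tau)=J-I+\ell(\tau-\hat\tau).
\]
We bound the probability of a mistake according to $\tau$.
\begin{itemize}
\item \emph{$\tau$ is the type of a closing edge.} This has probability $2c/4^{K-1}=O(N^{-2})$.
\item \emph{$\tau$ is the type of another outer edge $(z;i,j)$.} If neither $x_I$ nor $y_J$ is an outer endpoint of this edge, then $\hat\tau=\tau$ and we are correct. Otherwise $I=i$ or $J=j$, and $|O|\le1$. Then $\hat\tau$ is not a closing type, so $|\ell(\tau)|,|\ell(\hat\tau)|\le2$, and a mistake forces $|I-J|\le4$. Both $I$ and $J$ are therefore within $5$ of $i$. Adjacent cells differ in length by a factor of at most $2$, so this type contributes $\frac{c}{M_iM_j}\cdot O(M_i^2/M^2)=O(N^{-2})$. There are $4K$ such types.
\item \emph{$\tau\in\{0,\gen\}$.} Here $\hat\tau=0$. A mistake requires $\tau=\gen$ and either $J=I$, $\xi_1>\xi_2$ or $J=I-1$, $\xi_1\le\xi_2$. If both cells are central, $S$ is then almost surely cyclic. If both are outer, we have already decided correctly. Otherwise $\{I,J\}$ is $\{0,1\}$ or $\{N,N+1\}$, which has probability $O(N^{-2})$.
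\end{itemize}
Altogether, $\anon_0=O(K/N^2)$. Using the same rule but tossing a coin on cyclic scores shows that $\priv_0=O(1/N)$. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

By scaling, assume that $\sigma=1$. Assume also that $\delta<1$, and put $\eta=\delta/6$. For $z=(z_1,z_2)$ let $h(z)=\sign(z_1-z_2)$. A \emph{polynomial} will mean a polynomial in $z$ of total degree at most $k$.

We use the following form of hypercontractivity~\cite[Section 10.3]{OD}. Let $Q$ be a product distribution on a finite product set, in which every value of every coordinate has probability at least $\rho$. Let $\mathcal V$ be the span of the functions that depend on at most $k$ coordinates. Then
\begin{equation}\label{eq:hyper}
\E_QF^4\le(9/\rho)^k(\E_QF^2)^2\qquad\text{for all }F\in\mathcal V.
\end{equation}

\paragraph{Step 1: a heavy-tailed scale of quality.} Let $\mathsf U_t$ be the uniform distribution on $[-t,t]$, and let $\mu=(1-\eta)\mathsf U_t+\eta\mathsf U_1$. There is a unique polynomial $R$ such that
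\[
\eta^2\int RP\,d\mathsf U_1^{\otimes2}=(1-\eta)^2\int hP\,d\mathsf U_t^{\otimes2}\qquad\text{for all polynomials }P .
\]
The right side vanishes for $P=1$ and is at most $t$ in absolute value for every other monomial. So we can fix $t>0$ small enough that $|R|\le1$ on $[-1,1]^2$. Let $g_0$ be the density of the signed measure $(1-\eta)^2h\,\mathsf U_t^{\otimes2}-\eta^2R\,\mathsf U_1^{\otimes2}$ with respect to $\mu^{\otimes2}$. Then
\begin{equation}\label{eq:g0}
|g_0|\le1,\qquad\int g_0P\,d\mu^{\otimes2}=0\ \text{ for all polynomials }P,\qquad\int g_0h\,d\mu^{\otimes2}\ge1-2\eta .
\end{equation}

These properties survive dilation. Dilate $\mu$ and $g_0$ so that $\mu$ lives on $[-M,M]$. Take $M$ so large that adding independent $N(0,1)$ variables to the coordinates of $z\sim\mu^{\otimes2}$ changes $h(z)$ with probability at most $\eta$.

Let $\psi_0$ be the continuous, strictly increasing map that takes $N(0,1)$ to $\mu$. Set $\psi=\psi_0/\sqrt d$, $Z_i=\psi_0(\theta_i)$ and $Z=(Z_1,Z_2)$. Then $h(Z)=2H-1$ almost surely.

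\paragraph{Step 2: the scores are almost useless.} For a finite list of biases, let $f$ be the density of $b_a+N(0,1)$ with $a$ uniform, and let $\mathcal I=\int (f')^2/f$ be its Fisher information.

We can make $\mathcal I$ arbitrarily small. Indeed, let the distribution of $b_a$ converge weakly to $N(0,v)$. Then $f$ and $f'$ converge pointwise. By Cauchy--Schwarz, $f'(s)^2/f(s)\le\E[(s-b_a)^2\Phi'(s-b_a)]$. These upper bounds have integral one and converge pointwise to a function of integral one. The generalized dominated convergence theorem gives $\mathcal I\to1/(1+v)$, and $v$ is arbitrary.

Fix a list with $4M(2M\mathcal I+\sqrt{\mathcal I})<\eta^2$. From now on only $d$ varies, and constants may depend on everything already fixed.

The log-likelihood of $Z_i=y$ given $S$ is $\ell_i(y)=\sum_r\log f(s_r-y/\sqrt d)$, where $r$ ranges over the reviews of paper $i$. Since the biases are bounded, so are the second and third derivatives of $\log f$. Hence, for $\zeta\sim f$ and small $x$, the variable $(\log f)'(\zeta+x)$ has mean $-x\mathcal I+O(x^2)$ and variance $\mathcal I+O(|x|)$. Conditioning on $Z_i$ and taking $x=(Z_i-y)/\sqrt d$, we get
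\[
\E|\ell_i'(y)|\le2M\mathcal I+\sqrt{\mathcal I}+o(1)\qquad\text{uniformly in }|y|\le M.
\]
Integrating over $y$ shows that, for large $d$, the oscillation of $\ell_1(z_1)+\ell_2(z_2)$ on $[-M,M]^2$ has expectation at most $\eta^2$.

Call $S$ \emph{good} if this oscillation is at most $\eta$ and every $|s_r|\le3\sqrt{\log d}$. By Markov's inequality and the Gaussian tail bound, $S$ is good with probability at least $1-2\eta$ for large $d$. For good $S$, the posterior of $Z$ has a density $\Lambda\ge e^{-\eta}\ge1-\eta$ with respect to $\mu^{\otimes2}$. Thus $\priv_0\ge(1-2\eta)(1-\eta)/2\ge1/2-\delta$, which proves (1).

For good $S$, put $g=(1-\eta)g_0/\Lambda$. By~\eqref{eq:g0},
\begin{equation}\label{eq:g}
|g|\le1,\qquad\E[g(Z)P(Z)\mid S]=0\ \text{ for all polynomials }P,\qquad\E[g(Z)h(Z)\mid S]\ge1-3\eta .
\end{equation}

\paragraph{Step 3: $k$ identities see almost only polynomials.} Fix a good $S$. We show that, for large $d$,
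\begin{equation}\label{eq:small}
\big|\E[g(Z)F(A)\mid S]\big|\le\eta\,\E\big[|F(A)|\mid S\big]\qquad\text{for all }F\in\mathcal V.
\end{equation}
All estimates below are uniform over good $S$ and $z\in[-M,M]^2$.

Let $Q$ be the product of the distributions $Q_r(a)\propto e^{-(s_r-b_a)^2/2}$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. Since $S$ is good,~\eqref{eq:hyper} holds with $\rho=e^{-O(\sqrt{\log d})}$.

Given $S$ and $Z=z$, the identities are independent. For a review $r$ of paper $i$, the law of $A_r$ is proportional to $Q_r(a)e^{-b_az_i/\sqrt d}$. Write its density with respect to $Q_r$ as $1+w_r$. Then
\[
w_r=v_r+O(1/d),\qquad\text{where}\quad v_r(a)=-(b_a-\E_{Q_r}b)\,z_i/\sqrt d ,
\]
and both $w_r$ and $v_r$ have mean zero under $Q_r$. Let $L_z=\prod_r(1+w_r)$ and $\tilde L_z=\prod_r(1+v_r)$. We have
\[
\|L_z-\tilde L_z\|^2=\prod_r(1+\E_Qw_r^2)-2\prod_r(1+\E_Qw_rv_r)+\prod_r(1+\E_Qv_r^2)=O(d^{-1/2}),
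\]
because each product has $2d$ factors of size $1+O(1/d)$, and corresponding factors differ by $O(d^{-3/2})$.

If $F$ depends only on a set $T$ of at most $k$ coordinates, then $\E_Q[F\tilde L_z]=\E_Q[F\prod_{r\in T}(1+v_r)]$ is a polynomial in $z$. By linearity, $\E_Q[F\tilde L_z]$ is a polynomial for every $F\in\mathcal V$. Since $\E[F(A)\mid S,Z=z]=\E_Q[FL_z]$, property~\eqref{eq:g} gives
\begin{equation}\label{eq:upper}
\big|\E[g(Z)F(A)\mid S]\big|\le\sup_z\|L_z-\tilde L_z\|\,\|F\|=O(d^{-1/4})\|F\| .
\end{equation}

In the other direction,~\eqref{eq:hyper} and the Paley--Zygmund inequality give $Q(F^2\ge\|F\|^2/2)\ge\frac14(\rho/9)^k$. Also $\E_Q[1/L_z]=\prod_r(1+O(1/d))=O(1)$. By Cauchy--Schwarz,
\[
\E_Q\big[|F|L_z\big]\ge\frac{(\E_Q|F|^{1/2})^2}{\E_Q[1/L_z]}=\Omega(\rho^{2k})\|F\| .
\]
Averaging over the posterior of $Z$ gives $\E[|F(A)|\mid S]=\Omega(\rho^{2k})\|F\|$. Since $d^{-1/4}\rho^{-2k}\to0$, this and~\eqref{eq:upper} prove~\eqref{eq:small}.

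\paragraph{Step 4: the strategy.} By~\eqref{eq:small}, the map $F\mapsto\E[g(Z)F(A)\mid S]$ has norm at most $\eta$ on $\mathcal V$, viewed inside $L^1$ of the posterior of $A$. By the Hahn--Banach theorem, there is a function $c_S$ of the assignment with $|c_S|\le\eta$ and
\[
\E[c_S(A)F(A)\mid S]=\E[g(Z)F(A)\mid S]\qquad\text{for all }F\in\mathcal V .
\]
These are finitely many linear constraints, and choosing the solution of least Euclidean norm makes $c_S$ measurable in $S$. If $S$ is not good, set $g=0$ and $c_S=0$. The conference accepts paper 1 with probability $(1+G)/2$, where
\[
G=\frac{\E[g(Z)\mid A,S]-c_S(A)}{1+\eta}\in[-1,1].
\]
We have $\E[G\,F(A)\mid S]=0$ for all $F\in\mathcal V$. Therefore $\Pr(D=1\mid S,A_T)=1/2$ whenever $|T|\le k$.

It remains to bound the error. The statistic $\hat Z_i=d^{-1/2}\sum_r(s_r-b_{A_r})$, summed over the reviews of paper $i$, equals $Z_i$ plus independent $N(0,1)$ noise. So $\hat h=h(\hat Z)$ is a function of $(A,S)$ that differs from $h(Z)$ with probability at most $\eta$. Since $|G-\E[g(Z)\mid A,S]|\le2\eta$,
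\[
\E[Gh(Z)]\ge\E[G\hat h]-2\eta\ge\E[g(Z)\hat h]-4\eta\ge\E[g(Z)h(Z)]-6\eta\ge(1-2\eta)(1-3\eta)-6\eta\ge1-11\eta .
\]
The average-case error is $(1-\E[Gh(Z)])/2\le6\eta=\delta$, which proves (2). \qed

\end{document}
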